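\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Projection, Differencing and the Incidental Parameter Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection characterizes the identified set in panel models whose fixed effects may depend arbitrarily on covariates and shocks. This paper asks when it can achieve what differencing achieves in the linear model. Call a function of observables a \emph{difference} if it equals a function of covariates and shocks alone. Even when the shock distribution is known, differences carry all the information about common parameters. Every difference is then found, for any panel length and any dimension of the fixed effect, in static analytic models with a scalar continuous outcome that is increasing in the shock and has fixed support. All are built from linear contrasts, ratios, ranks and cross-ratios. If such a model is time invariant and covariates have a density, locally uniform root-$n$ estimation requires it to be a transformed random coefficient location-scale model or a generalized regression model on a set of covariate values of positive measure. In nonlinear regression, under compactness, constant rank and tail conditions and with shocks that are in fact independent of the effects, the sharp identified set coincides locally with that of the differenced model. At generic inputs the CES production function with firm-specific elasticity cannot be differenced, however long the panel.
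\end{abstract}

\section{Introduction}

In the \emph{linear} panel data model, differencing removes the fixed effect realization by realization. Nothing then needs to be assumed about how that effect is related to covariates or to shocks. Conditional likelihood and the functional differencing of Bonhomme (2012) address the incidental parameter problem of Neyman and Scott (1948) in some \emph{nonlinear} models, but they require a specification of the distribution of the shocks given the fixed effect.

Chesher, Rosen and Zhang (2026), henceforth CRZ, recover the robustness of differencing in general models by projecting the fixed effect out. They characterize the resulting identified set by moment inequalities and observe that it is typically not a point. They also remark that hardly any nonlinear model can be differenced, and Bonhomme (2012, p.~1344) doubts that the CES production function can be. Two questions remain. Exactly which models can be differenced, when any transformation of the data is allowed? And in the other models, can the many inequalities delivered by projection together yield point identification and root-$n$ estimation?

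Some notation is needed to state the answers. Outcomes $Y=(Y_1,\dots,Y_T)$ are determined by covariates $X$, a vector $V$ of unit-specific effects, and shocks $U=(U_1,\dots,U_T)$. A \emph{difference} is a function of $(Y,X)$ that equals a function of $(U,X)$. Two families of models evidently have differences:
\begin{align}
h(Y_t,X_t)&=q(X_t)\cdot A(V)+e^{b(V)}\,k(U_t,X_t), \tag{I}\\
h(Y_t,X_t)&=F\bigl(V,k(U_t,X_t)\bigr). \tag{II}
\end{align}
Here $h$ and $k$ are strictly monotone in their first arguments and $F$ is strictly increasing in its second. Family (I) is the random coefficient model of Chamberlain (1992), with transformations and a unit-specific scale. Family (II) is a version of the generalized regression model of Abrevaya (2000), in which ranks are free of $V$.

The main finding is that, in a broad class of static models, there are no others. The results are as follows.

\begin{enumerate}
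\item In any model that is differentiable in quadratic mean, the information left after projection is the information in differences (Theorem \ref{th:info}). If the only differences are functions of $X$, no estimator is locally uniformly root-$n$ consistent, even with the distribution of $U$ known.

\item All differences are determined for static analytic models with a scalar continuous outcome that is increasing in the shock and whose support does not depend on $V$ (Theorem \ref{th:class}). No index, separability or group structure is assumed. If the model is also time invariant and $X$ has a density, a nontrivial difference exists only if (I) or (II) holds on a set of covariate values of positive measure (Theorem \ref{th:two}).

\item For smooth continuous outcome models, dynamic ones included, a rank condition rules out differences. When it holds throughout a compact covariate support, and outcome densities are continuous, no bounded range of outcomes point identifies the common parameters (Theorem \ref{th:bounded}).

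\item In nonlinear regression with compactly supported covariates, a constant rank condition, and shocks that are in fact independent of $V$ and have a log-Lipschitz density, projection and differencing have the same identified set near the truth. With Gaussian shocks and no nontrivial difference, no estimator converges uniformly at any polynomial rate (Theorem \ref{th:reg}). Both statements apply to the CES model of CRZ.
\end{enumerate}

Section \ref{sec:gen} sets out the model and the information bound. Section \ref{sec:cont} gives the classification. Section \ref{sec:sets} studies identified sets and discusses related literature. Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Differences and Information}\label{sec:gen}

\subsection{Model and Notation}

Outcomes satisfy
\begin{equation}
Y=f(X,V,U;\theta),
\end{equation}
where $f$ is a known measurable function. Dynamic models are written this way by recursive substitution, with an initial condition placed in $X$ if it is observed and in $V$ if not. The sets in which $X$ and $V$ take values are $\mathcal{R}_X$ and $\mathcal{R}_V$, and $[T]\equiv\{1,\dots,T\}$.

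\medskip
\noindent\textbf{Restriction Unrestricted Effects (UE)}: The Euclidean random vector $(X,V,U)$ has distribution $\Pi$, and the true value $\theta_0$ is interior to $\Theta\subseteq\R^p$. The model specifies the conditional distribution $G$ of $U$ given $X$, and leaves that of $V$ given $(X,U)$ unrestricted. A random sample of $n$ values of $(Y,X)$ is observed. $\square$
\medskip

Let $\mathcal{P}(\theta)$ be the set of distributions of $(f(X,V,U;\theta),X)$ obtained as the law of $(X,V,U)$ ranges over all those with the same $(X,U)$-marginal as $\Pi$. Let $P_\theta\in\mathcal{P}(\theta)$ be the one obtained from $\Pi$ itself, and let $P_0\equiv P_{\theta_0}$. The sharp identified set that CRZ characterize is
\[
\Theta_I\equiv\{\theta\in\Theta:P_0\in\mathcal{P}(\theta)\}.
\]

Taking $G$ as known is the case most favorable to projection. Replacing it by moment, quantile, exchangeability or independence restrictions that $G$ satisfies enlarges each $\mathcal{P}(\theta)$. Every impossibility result below therefore holds under those restrictions too.

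\begin{definition}
A measurable function $\phi(Y,X)$ is a \textbf{difference} if, at $\theta_0$, $\phi(Y,X)=\psi(U,X)$ holds $\Pi$-almost surely for some measurable $\psi$. It is \textbf{trivial} if it is almost surely a function of $X$.
\end{definition}

\subsection{The Information Bound}

Suppose $\theta\mapsto P_\theta$ is differentiable in quadratic mean at $\theta_0$ with score $\dot\ell$. Let $\ell^*$ be the $L^2(P_0)$ projection of $\dot\ell$ on the closed linear space of square integrable differences, and let $I^*\equiv E[\ell^*\ell^{*\prime}]$. Since $E[\dot\ell|X]=0$, the matrix $I^*$ is zero when all differences are trivial. Let $\mathcal{P}^{ac}\subseteq\mathcal{P}(\theta_0)$ contain the distributions generated by laws absolutely continuous with respect to $\Pi$.

\begin{theorem}\label{th:info}
Let Restriction UE hold and let $P_\theta$ be differentiable in quadratic mean at $\theta_0$. Let $\theta_n=\theta_0+\delta/\sqrt n$.
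\begin{enumerate}
\item[(i)] Any tests with limiting size at most $\alpha$ over $\mathcal{P}^{ac}$ have limiting power against $P_{\theta_n}$ at most $\Phi\bigl((\delta'I^*\delta)^{1/2}-\Phi^{-1}(1-\alpha)\bigr)$.
\item[(ii)] If $\delta'I^*\delta>0$, the bound is attained by rejecting for large values of the sample mean of $\delta'\ell^*$. That statistic has the same distribution under every member of $\mathcal{P}^{ac}$.
\item[(iii)] If $I^*$ is singular, then for every estimator $\hat\theta_n$ and every $M<\infty$,
\[
\liminf_{n\to\infty}\ \sup_{\theta,\;P\in\mathcal{P}(\theta)}P^n\bigl[\sqrt n\,\|\hat\theta_n-\theta\|\ge M\bigr]\ge\tfrac12 .
\]
The supremum may be confined to any neighborhood of $(\theta_0,P_0)$, with distributions compared in total variation.
\end{enumerate}
\end{theorem}

The possibility of root-$n$ estimation thus turns on which differences exist. For limited dependent variables this is quickly settled.

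\begin{corollary}\label{co:discrete}
Under Restriction UE, if some $y^\circ$ has $\Pi[Y=y^\circ|X,U]>0$ almost surely, then all differences are trivial.
\end{corollary}

This covers binary, ordered and left-censored outcome models, with or without lagged outcomes, whenever an additive effect has support unbounded below given all other determinants of $Y$. The logit model is no exception.

\section{Models with continuous outcomes}\label{sec:cont}

\subsection{A Rank Condition}

\noindent\textbf{Restriction Continuous Outcomes (CO)}: $\mathcal{R}_V$ is an open connected subset of $\R^d$. Each map $u\mapsto f(x,v,u;\theta)$ is a diffeomorphism of $\R^T$. The function $f$ and its derivatives of all orders in $(v,u)$ exist and are continuous in $(x,v,u,\theta)$. Under $\Pi$, $U$ has density $g(u|x)$ and $V$ has density $\lambda(v|u,x)$, both positive and continuous. $\square$
\medskip

Fix $x$ and write $f_v\equiv f(x,v,\cdot\,;\theta_0)$. A change in the $j$th effect moves outcomes along the vector field
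\[
\zeta^{v,j}(y)\equiv\frac{\partial f_v}{\partial v_j}\bigl(f_v^{-1}(y)\bigr).
\]
Let $\g$ be the Lie algebra generated by these fields as $v$ and $j$ vary, that is, the linear span of the fields and their iterated brackets. Let $\g(y)\equiv\{\xi(y):\xi\in\g\}$.

The \emph{rank condition} holds at $x$ if $\g(y)=\R^T$ for every $y$. By Lemma \ref{le:inv} in the Appendix, all differences are trivial if it holds at almost every $x$. It can hold with $d$ much smaller than $T$, because the fields change with $v$.

\medskip
\noindent\textbf{Example 1: Heterogeneous autoregression}. Let $Y_t=C+RY_{t-1}+X_t\beta+U_t$ with $V=(C,R)$ and $Y_0$ observed. At $R=r$ the field for $C$ is the vector $(1,\,1+r,\,\dots,\,1+r+\dots+r^{T-1})$. These vectors span $\R^T$ as $r$ varies, so the rank condition holds for every $T$. $\square$

\subsection{Static Models}

\noindent\textbf{Restriction Static (ST)}: At $\theta_0$ and each $x$, the $t$th component of $f$ is a function $f_t(x,v,u_t)$ that is real analytic in $(v,u_t)$ and increasing in $u_t$. At no value of $u_t$ is it constant in $v$.\footnote{The last condition is a convenience. If it fails while $f_t$ depends on $v$, the exceptional values of $u_t$ are isolated. Theorem \ref{th:class} then applies between consecutive exceptional values, once each such interval and its image are mapped onto $\R$.} $\square$
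\medskip

Fix $x$ and suppress it. Consider transformed variables $\tilde Y_t=h_t(Y_t)$ and $\tilde U_t=k_t(U_t)$, and a partition of $[T]$ into blocks. A block $B$ has one of the following types if the stated equation holds for all $t\in B$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
additive & $\tilde Y_t=a_t(V)+\tilde U_t$\\ \hline
location-scale & $\tilde Y_t=a_t(V)+e^{b_B(V)}\tilde U_t$\\ \hline
ordinal & $\tilde Y_t=F_B(V,\tilde U_t)$, with $F_B(v,\cdot)$ strictly increasing\\ \hline
cyclic & as ordinal, with $F_B(v,w+1)=F_B(v,w)+1$\\ \hline
projective & as cyclic, with $\tan\pi F_B(v,w)$ fractional linear in $\tan\pi w$\\ \hline
\end{tabular}
\end{center}

For a location-scale block let $a_B(v)\equiv(a_t(v))_{t\in B}$, and let $M_B$ be the orthogonal projection onto the orthogonal complement of $\spn\{a_B(v):v\in\mathcal{R}_V\}$. Call the block \emph{active} if $M_B\ne0$. For $w\in\R^T$ let $z(w)$ list $w_t$ for each additive period and $\log\|M_Bw_B\|$ for each active block. Let $c(v)$ list the corresponding $a_t(v)$ and $b_B(v)$, so that $z(\tilde Y)=c(V)+z(\tilde U)$. Let $M_0$ project onto the orthogonal complement of $\spn\{c(v):v\in\mathcal{R}_V\}$.

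Define $D(w)$ to be the list of
\begin{enumerate}
\item[(a)] the normalized contrasts $M_Bw_B/\|M_Bw_B\|$, for each active block;
\item[(b)] the contrasts $M_0z(w)$;
\item[(c)] the comparisons $1[w_t>w_s]$, for $s,t$ in the same ordinal block;
\item[(d)] the integer parts $\lfloor w_t-w_s\rfloor$, for $s,t$ in the same cyclic or projective block;
\item[(e)] the cross-ratios of any four of the points $\tan\pi w_t$ in the same projective block.\footnote{The cross-ratio of distinct $p_1,\dots,p_4\in\R\cup\{\infty\}$ is $(p_1-p_3)(p_2-p_4)/\{(p_1-p_4)(p_2-p_3)\}$.}
\end{enumerate}
The domain of $D$ is the set $\Omega$ on which $M_Bw_B\neq0$ in active blocks, coordinates are distinct within ordinal blocks, and coordinates are distinct modulo one within cyclic and projective blocks. This set is open and has full measure. By inspection, $D(\tilde Y)=D(\tilde U)$ for every value of $V$ whenever $\tilde U\in\Omega$.

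Item (b) allows differencing in two stages. For instance, if $Y_t=V_1+e^{V_2}U_t$ for $t=1,2$ and $Y_3=V_2+U_3$, then $\log|Y_1-Y_2|-Y_3$ is a difference. The next theorem shows that the list is complete.

\begin{theorem}\label{th:class}
Let Restrictions CO and ST hold and fix $x$. There are analytic diffeomorphisms $h_t$ and $k_t$ of $\R$, and a partition of $[T]$ into blocks each assigned one of the five types, with the following properties.
\begin{enumerate}
\item[(i)] If measurable $\phi$ and $\psi$ satisfy $\phi(f_v(u))=\psi(u)$ for almost every $(v,u)$, then $\phi(y)$ is almost everywhere a function of $D(h_1(y_1),\dots,h_T(y_T))$.
\item[(ii)] If the rank condition holds at $x$ then $D$ is constant. If it fails then $D$ is not almost everywhere constant.
\end{enumerate}
\end{theorem}

The type of period $t$ is decided by the dimension of the Lie algebra generated by that period's fields. Dimensions one, two and three give the additive, location-scale and projective types. The only other possibility is infinite dimension. The key step, Lemma \ref{le:circuit}, shows that a period of infinite dimension can contribute to a difference only through pairwise comparisons with periods that obey the same transformed equation.

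\subsection{Continuously Distributed Covariates}

The blocks in Theorem \ref{th:class} depend on $x$. Differences available only on a null set of covariate values, for instance when $x_s=x_t$, contribute nothing to $I^*$. Setting these aside leaves the two families of the Introduction.

\begin{theorem}\label{th:two}
Let Restrictions UE, CO and ST hold with $\mathcal{R}_X=\mathcal{X}^T$ for an open set $\mathcal{X}$, and with $f_t(x,v,u_t)=\bar f(x_t,v,u_t)$. Let $X$ have a Lebesgue density.

If a nontrivial difference exists, then there are a set $\mathcal{X}_0\subseteq\mathcal{X}$ of positive measure and analytic diffeomorphisms $h(\cdot,x_t)$ and $k(\cdot,x_t)$ such that $\bar f$ has form (I) for all $x_t\in\mathcal{X}_0$, with $q$ finite dimensional, or has form (II) for all $x_t\in\mathcal{X}_0$.

Conversely, under (I) a nonconstant difference exists at every $x$ having $\dim q+1$ periods in $\mathcal{X}_0$. Under (II) one exists at every $x$ having two such periods.
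\end{theorem}

So a model in this class that is differentiable in quadratic mean, and has neither form on any set of positive measure, has $I^*=0$ for every $T$. By Theorem \ref{th:info} it has no locally uniformly root-$n$ consistent estimator.

\section{Identified sets}\label{sec:sets}

Zero information does not rule out point identification. This section constructs observationally equivalent structures.

\subsection{Bounded Ranges of Outcomes}

The first result does not use Restriction ST, so it covers dynamic models such as Example 1.

\begin{theorem}\label{th:bounded}
Let Restrictions UE and CO hold. Suppose $\mathcal{R}_X$ is compact, the rank condition holds at every $x\in\mathcal{R}_X$, and the conditional density $p_\theta(y|x)$ of $P_\theta$ is continuous in $(y,x,\theta)$. For every bounded $\mathcal{K}\subset\R^T$ there is a neighborhood of $\theta_0$ in which each $\theta$ has a distribution $Q\in\mathcal{P}(\theta)$ that agrees with $P_0$ on all measurable subsets of $\mathcal{K}\times\mathcal{R}_X$.
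\end{theorem}

Under these conditions any point identification must come from the extreme tails of the outcomes. In static models, Theorem \ref{th:class}(ii) shows that the rank condition says exactly that no difference exists at $x$.

\subsection{Nonlinear Regression Models}

Now let
\begin{equation}\label{eq:reg}
Y=\mu(X,V;\theta)+U .
\end{equation}
Fix $v_0\in\mathcal{R}_V$. Let $\mathcal{L}(x,\theta)\equiv\spn\{\mu(x,v;\theta)-\mu(x,v_0;\theta):v\in\mathcal{R}_V\}$, and let $M(x,\theta)$ project onto its orthogonal complement. The fields $\zeta^{v,j}$ are constant vectors, so the rank condition is $\mathcal{L}(x,\theta_0)=\R^T$.

\medskip
\noindent\textbf{Restriction Nonlinear Regression (NR)}: Equation \eqref{eq:reg} holds and $\mathcal{R}_X$ is compact. Under $\Pi$, $V$ and $U$ are independent given $X$. For $\theta$ near $\theta_0$, $\sup_{x,v}\|\mu(x,v;\theta)-\mu(x,v;\theta_0)\|$ is at most a constant times $\|\theta-\theta_0\|$. The dimension of $\mathcal{L}$ is constant near each point $(x,\theta_0)$. $\square$
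\medskip

Independence here is a property of the process generating the data. The model does not impose it.

\begin{theorem}\label{th:reg}
Let Restrictions UE, CO and NR hold.
\begin{enumerate}
\item[(i)] Suppose $\log g(\cdot|x)$ is Lipschitz, uniformly in $x$. For all $\theta$ in a neighborhood of $\theta_0$, $\theta\in\Theta_I$ if and only if
\begin{equation}\label{eq:diff}
M(X,\theta)\{Y-\mu(X,v_0;\theta)\}\ \overset{d}{=}\ M(X,\theta)U\quad\text{conditional on }X.
\end{equation}
In particular, $\theta_0$ is interior to $\Theta_I$ if the rank condition holds at every $x$.
\item[(ii)] Suppose instead that $U|X\sim N(0,\Sigma)$ and the rank condition holds at every $x$. There is $K_0<\infty$ such that for every estimator
\[
\liminf_{n\to\infty}\ \sup_{\theta,\;P\in\mathcal{P}(\theta)}P^n\Bigl[\|\hat\theta_n-\theta\|\ge e^{-K_0\sqrt{\log n}}\Bigr]\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

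Part (i) covers logistic, Laplace and Student shocks. It says that near $\theta_0$ all the inequalities delivered by projection are implied by the equalities \eqref{eq:diff}. The lower bound in part (ii) shrinks more slowly than any power of $n$.

The tail condition in (i) cannot be dropped. Let $T=2$ and $Y=\theta+(\cos V,\sin V)+U$, with $V$ of full support and $U$ an independent standard normal vector. The rank condition holds. For a unit vector $e$, every member of $\mathcal{P}(\theta)$ gives the event $\{e\cdot Y>r\}$ probability at most $\Phi(e\cdot\theta+1-r)$. For each $\epsilon>0$, $P_0$ gives it at least a positive constant times $\Phi(e\cdot\theta_0+1-\epsilon-r)$. Letting $r\to\infty$ shows that $\theta\in\Theta_I$ requires $e\cdot\theta\ge e\cdot\theta_0$ for all $e$. Hence $\Theta_I=\{\theta_0\}$.

\medskip
\noindent\textbf{Example 2: CES production function}. In Section 3.1 of CRZ, with positive inputs $X_t=(X_{t1},X_{t2})$,
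\[
Y_t=\frac{\beta}{S}\log\bigl(\gamma X_{t1}^S+(1-\gamma)X_{t2}^S\bigr)+C+U_t,\qquad \beta>0,\quad\gamma\in(0,1).
\]
Take $V=(S,C)\in(-\infty,1)\times\R$.\footnote{CRZ also admit $S=-\infty$ and $S=1$. This only enlarges $\mathcal{P}(\theta)$.} Call $x$ \emph{generic} if the $T$ numbers $|\log(x_{t1}/x_{t2})|$ are distinct. $\square$

\begin{corollary}\label{co:ces}
In Example 2 let Restrictions UE and CO hold. For every $T$ the rank condition holds at every generic $x$, so all differences are trivial if $X$ has a density.

If instead $\mathcal{R}_X$ is a compact set of generic points, and $V$ and $U$ are independent given $X$ under $\Pi$, then Restriction NR holds. In that case $(\beta_0,\gamma_0)$ is interior to $\Theta_I$ under the shock distributions of Theorem \ref{th:reg}(i), and the bound of Theorem \ref{th:reg}(ii) applies with Gaussian shocks.
\end{corollary}

\subsection{Related Literature}

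The model and its identified set are those of Chesher, Rosen and Zhang (2024, 2026). The closest precedent for the type of result given here is Chamberlain (2010). He shows that in the two-period binary model with independent shocks only the logistic distribution gives positive information, and that otherwise identification can fail with bounded covariates. Davezies, D'Haultf{\oe}uille and Mugnier (2023) study longer binary panels. Bonhomme (2012) and Bonhomme, Dano and Graham (2025) characterize moment conditions through integral equations. All of these restrict the distribution of $U$ given $V$. Chamberlain (2022) shows that identification can fail under sequential moment restrictions in models like Example 1.

Methods based on invariance start from a given group acting on the data; see Chamberlain and Moreira (2009) and Zhang (2026). Dawid and Stone (1982) and Martin and Liu (2015) eliminate nuisance parameters from structural equations when these can be suitably separated. Kaido and Zhang (2019) use selection-invariant statistics to construct optimal tests in incomplete models with finitely many outcomes. Theorems \ref{th:class} and \ref{th:two} go in the other direction, deriving the structure from the existence of an invariant. They appear to be the first results to do so for nonseparable panel models.

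Several tools are borrowed. Theorem \ref{th:info} is a tangent space calculation of the kind used for known marginals by Bickel, Ritov and Wellner (1991). Lie classified the finite-dimensional algebras of vector fields on the line. It is classical that their joint invariants are differences, ratios of differences and cross-ratios; see Olver (1995), and Boutin (2002) for actions on several copies of a manifold. The algebra used for finite-dimensional periods is related to Hofmann (1965). The additional difficulties here are that $\g$ may be infinite dimensional and acts differently in each period. The proofs in Section \ref{sec:sets} combine the orbit argument of Sussmann (1973) with duality in the manner of Strassen (1965). They are related to the theorem of Khesin and Lee (2009) on transporting densities along bracket-generating fields.

\section{Discussion and concluding remarks}\label{sec:conc}

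Projection applies to any panel model, but it supports locally uniform root-$n$ estimation only where the model can be differenced. In static analytic models with a scalar continuous outcome, the ways of differencing form a short explicit list. Outside that list, a researcher who wants root-$n$ precision must restrict the distribution of the fixed effects given the shocks and covariates. For one who is unwilling to do so, Theorems \ref{th:bounded} and \ref{th:reg} give conditions under which the bounds of CRZ cannot be reduced to a point, except possibly by use of extreme tails.

The results have limits. Dynamic models and vector outcomes are covered by the rank condition but not by the classification. The existence of differences is necessary for $I^*$ to be nonsingular but is not sufficient. Point identification may also come from a null set of covariate values at which the rank condition fails, although such a set contributes no information. Finally, an identified set with nonempty interior may still be small, and its size is not studied here.

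\appendix
\section{Proofs}

\subsection{Information}

\noindent\textbf{Proof of Theorem \ref{th:info}}. Let $\mathcal{A}$ be the set of bounded functions $a(X,V,U)$ with $E[a|X,U]=0$. It is dense in the orthogonal complement, in $L^2(\Pi)$, of the functions of $(X,U)$. Write $\bar a\equiv E[a|Y,X]$. A function $\phi\in L^2(P_0)$ is orthogonal to every $\bar a$ if and only if it is orthogonal to $\mathcal{A}$, that is, if and only if it is a difference. Hence
\begin{equation}\label{eq:inf}
\inf_{a\in\mathcal{A}}\sigma_a^2=\delta'I^*\delta,\qquad\sigma_a^2\equiv E[(\delta'\dot\ell-\bar a)^2].
\end{equation}

For large $n$, $(1+a/\sqrt n)\Pi$ is a probability law with the same $(X,U)$-marginal as $\Pi$. It generates $Q_n=(1+\bar a/\sqrt n)P_0\in\mathcal{P}^{ac}$. By local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7), the log likelihood ratio of $P_{\theta_n}^n$ to $Q_n^n$ converges under $Q_n^n$ to $N(-\sigma_a^2/2,\sigma_a^2)$. The Neyman--Pearson lemma then bounds limiting power by $\Phi(\sigma_a-\Phi^{-1}(1-\alpha))$. It also bounds the limiting sum of the two error probabilities below by $2\Phi(-\sigma_a/2)$. The first bound and \eqref{eq:inf} give (i).

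For (ii), $\ell^*$ equals a fixed function of $(U,X)$ almost surely under every law absolutely continuous with respect to $\Pi$. So its distribution is the same throughout $\mathcal{P}^{ac}$. Under $P_{\theta_n}$, the third lemma shows that $\sqrt n$ times the sample mean of $\delta'\ell^*$ converges to $N(\delta'I^*\delta,\delta'I^*\delta)$, which gives the stated power.

For (iii), take $\delta$ with $I^*\delta=0$ and $\|\delta\|=2M$. Apply the second bound to the test that rejects when $\sqrt n\|\hat\theta_n-\theta_0\|\ge M$. When it accepts, $\sqrt n\|\hat\theta_n-\theta_n\|\ge M$. So the limit inferior in (iii) is at least $\Phi(-\sigma_a/2)$, and $\sigma_a$ can be made arbitrarily small. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{co:discrete}}. If $\phi(Y,X)=\psi(U,X)$ almost surely, conditioning on $(X,U)$ gives $\psi(U,X)=\phi(y^\circ,X)$ almost surely. \qed

\subsection{Classification}

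\begin{lemma}\label{le:inv}
Let Restriction CO hold, fix $x$, and let $\phi(f_v(u))=\psi(u)$ for almost every $(v,u)$. Suppose $D$ is a smooth submersion on an open set $O\subseteq\R^T$, with connected level sets whose tangent space at each $y$ is $\g(y)$. Then $\phi$ is almost everywhere on $O$ a function of $D$. In particular, $\phi$ is almost everywhere constant under the rank condition.
\end{lemma}

\noindent\textbf{Proof}. Composing with $\arctan$, take $\phi$ bounded. Let $\chi$ be smooth with compact support, and let $\chi_v$ be the density of the image of $\chi(u)du$ under $f_v$. Then $\int\phi\chi_v=\int\psi\chi$ for almost every $v$, and the left side is smooth in $v$. Since $\partial\chi_v/\partial v_j=-\operatorname{div}(\zeta^{v,j}\chi_v)$, it follows that $\int\phi\operatorname{div}(\zeta^{v,j}\chi_v)=0$ for all $v$. As $\chi$ varies, $\chi_v$ ranges over all test functions. So the distributional derivative of $\phi$ along each $\zeta^{v,j}$ is zero. The same then holds along brackets, and so along all of $\g$.

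Cover $O$ by countably many coordinate boxes in which $D$ is a coordinate projection. In each box the coordinate fields tangent to level sets are locally smooth combinations of members of $\g$. So $\phi$ is almost everywhere a function of $D$ in each box. For almost every value of $D$, these functions agree for any two boxes that overlap on that level set. Since the level set is connected, they agree for all boxes meeting it. \qed

\medskip
For the rest of this subsection Restriction ST also holds. Fix $v_0$ and relabel $u_t$ as $f_t(v_0,u_t)$. This makes $f_{v_0}$ the identity and leaves $\g$ unchanged. A change of coordinate $h_t$ will be applied to both the argument and the value of $f_t(v,\cdot)$, so in the original labels $k_t=h_t\circ f_t(v_0,\cdot)$.

Each $\xi\in\g$ has the form $(\xi_1(w_1),\dots,\xi_T(w_T))$ with analytic components. The bracket $(\ad\eta)\xi\equiv[\eta,\xi]$ has components $\eta_t\xi_t'-\eta_t'\xi_t$. Let $\g_t\equiv\{\xi_t:\xi\in\g\}$. Along any smooth path $v(\tau)$, the curve $w(\tau)=f_{v(\tau)}(u)$ solves
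\begin{equation}\label{eq:flow}
\dot w_t=\sum_j\dot v_j(\tau)\,\zeta_t^{v(\tau),j}(w_t),\qquad t\in[T].
\end{equation}
A common zero of the fields $\zeta_t^{v,j}$ would therefore be fixed by every $f_t(v,\cdot)$, which Restriction ST excludes. So each linear functional $e_{t,w}:\xi\mapsto\xi_t(w)$ on $\g$ is nonzero.

\begin{lemma}\label{le:tie}
Suppose $e_{s,w}$ and $e_{t,\tilde w}$ are proportional, where $s=t$ is allowed. Then there is a unique analytic diffeomorphism $\kappa$ of $\R$ with $\kappa(w)=\tilde w$ and
\begin{equation}\label{eq:conj}
\xi_t\circ\kappa=\kappa'\xi_s\quad\text{for all }\xi\in\g .
\end{equation}
\end{lemma}

\noindent\textbf{Proof}. Choose $\eta$ with $\eta_s(w)\ne0$, so that $\eta_t(\tilde w)\ne0$. Any solution satisfies the differential equation $\kappa'=\eta_t(\kappa)/\eta_s$ near $w$, which with analyticity gives uniqueness. Take analytic local coordinates centered at $w$ and $\tilde w$ in which $\eta_s=\eta_t=1$. In these coordinates the two functionals are equal. Applying them to $(\ad\eta)^m\xi$ for all $m$ shows that $\xi_s$ and $\xi_t$ have the same Taylor series. So \eqref{eq:conj} has a local analytic solution.

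Extend it to a maximal open interval $J$. There $\kappa'\ne0$, because $\g_t$ has no common zero. Suppose $J$ has a finite endpoint $p$. Some $\zeta_s^{v,j}$ is nonzero at $p$. So there are $u$ and a smooth path $v(\tau)$, $\tau\in[0,1]$, such that $w_s(\tau)=f_s(v(\tau),u)$ lies in $J$ for $\tau<1$ and moves monotonically to $w_s(1)=p$. By \eqref{eq:conj}, $\kappa(w_s(\tau))$ solves the period $t$ equation in \eqref{eq:flow}. It therefore equals $f_t(v(\tau),\tilde u)$ for some $\tilde u$. Hence $\kappa$ has a finite limit $\tilde p$ at $p$.

By continuity $e_{s,p}$ and $e_{t,\tilde p}$ are proportional, so there is a local solution through $(p,\tilde p)$. It extends $\kappa$, since both solve a differential equation that is regular at that point. This contradicts maximality, so $J=\R$. Exchanging $s$ and $t$ produces the inverse of $\kappa$. \qed

\medskip
A diffeomorphism satisfying \eqref{eq:conj} is called a \emph{conjugacy} from $s$ to $t$. Conjugate periods have algebras of equal dimension.

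\begin{lemma}\label{le:circuit}
Let $\mathcal{T}\subseteq[T]$ have at least three elements. Suppose $\{e_{t,w_t}:t\in\mathcal{T}\}$ is linearly dependent and every proper subfamily is independent. Then $\g_t$ is finite dimensional for each $t\in\mathcal{T}$.
\end{lemma}

\noindent\textbf{Proof}. The relation $\sum_{t\in\mathcal{T}}r_te_{t,w_t}=0$ is unique up to scale, and every $r_t$ is nonzero. Let $\g^0$ contain those $\xi\in\g$ with $\xi_t(w_t)=0$ for all $t\in\mathcal{T}$. For $\xi\in\g^0$, applying the relation to $[\eta,\xi]$ gives
\[
\sum_{t\in\mathcal{T}}r_t\,\xi_t'(w_t)\,\eta_t(w_t)=0\quad\text{for all }\eta\in\g .
\]
By uniqueness of the relation, $\xi_t'(w_t)$ is the same for all $t\in\mathcal{T}$.

Suppose this common derivative is zero but some $\xi_t$, $t\in\mathcal{T}$, is not identically zero. Let $m\ge2$ be the smallest order of vanishing among these components, attained in period $t$. Pick another $s\in\mathcal{T}$. Two of the functionals are independent, so some $\eta$ has $\eta_t(w_t)=1$ and $\eta_s(w_s)=0$. Each bracket with $\eta$ lowers orders of vanishing by at most one, so $(\ad\eta)^{m-1}\xi\in\g^0$. Its derivative in period $i\in\mathcal{T}$ is $\eta_i(w_i)^{m-1}\xi_i^{(m)}(w_i)$. This is nonzero for $i=t$ and zero for $i=s$, contradicting the previous paragraph.

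So $(\xi_t)_{t\in\mathcal{T}}$ is determined by the finitely many numbers $\xi_t(w_t)$ and $\xi_t'(w_t)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:class}}. Lie's theorem is used in the following form (Olver, 1995, Chapter 2). A finite-dimensional Lie algebra of analytic vector fields on an interval, with no common zero, is spanned near each point, in a suitable coordinate, by $\{1\}$, $\{1,w\}$ or $\{1,w,w^2\}$. In the last case it is the simple algebra $\mathfrak{sl}_2(\R)$.

\smallskip
\emph{Step 1: coordinates for finite-dimensional periods.} To \emph{straighten} a nowhere vanishing field $\eta_t$ is to use the coordinate $\int dw/\eta_t(w)$, in which that field equals $1$.

If $\dim\g_t=1$, straighten a field spanning $\g_t$. If $\dim\g_t=2$, then $[\g_t,\g_t]$ is spanned by one field, which vanishes nowhere by Lie's theorem. Straighten it. Every field then has constant derivative, so $\g_t=\spn\{1,w\}$.

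Group the periods with $\dim\g_t=3$ into blocks according to the kernel of $\xi\mapsto\xi_t$. For each block choose $\eta,\xi^1,\xi^2\in\g$ that form, modulo the kernel, a basis of $\mathfrak{sl}_2(\R)$ with
\[
[\eta,\xi^1]=-2\pi\xi^2,\qquad[\eta,\xi^2]=2\pi\xi^1,\qquad[\xi^1,\xi^2]=2\pi\eta .
\]
At a zero of $\eta_t$ the first two equations would force $\xi^1_t=\xi^2_t=0$. So $\eta_t$ has no zero and can be straightened. After a shift of origin the three equations give $\xi^1_t=\cos2\pi w$ and $\xi^2_t=\sin2\pi w$. Each $\xi\in\g$ now has the same formula in all periods of the block.

In all three cases the new coordinate ranges over an interval $J$, and the formulas extend to Lipschitz fields on $\R$. Along paths from $v_0$, the flow of the extended equation \eqref{eq:flow} maps $J$ onto itself, so it fixes any finite endpoint. All generators, and hence all of $\g_t$, would vanish there. Since $1\in\g_t$, it follows that $J=\R$.

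\smallskip
\emph{Step 2: additive and location-scale blocks.} Consider only the periods with $\dim\g_t\le2$. Write $\xi_t(w)=\alpha_t(\xi)+\beta_t(\xi)w$, and group these periods by the linear functional $\beta_t$, denoted $\beta_B$ on block $B$. Integrating \eqref{eq:flow} shows that $B$ is additive if $\beta_B=0$ and location-scale otherwise, and that $c(v_0)=0$.

Brackets are constant fields that vanish in additive periods:
\begin{equation}\label{eq:aff}
[\eta,\xi]_B=\beta_B(\xi)\alpha_B(\eta)-\beta_B(\eta)\alpha_B(\xi).
\end{equation}
Let $N$ be the space they span. Choose $\xi^\circ$ for which the numbers $\beta_B(\xi^\circ)$ are distinct and nonzero across location-scale blocks. Bracketing with $\xi^\circ$ preserves $N$ and multiplies block $B$ by $\beta_B(\xi^\circ)$. Hence $N=\bigoplus_BN_B$ with $N_B\subseteq\R^B$.

Shift origins so that $\alpha_B(\xi^\circ)=0$ in each location-scale block. Then \eqref{eq:aff} gives $\alpha_B(\eta)\in N_B$ for all $\eta$, and so $a_B(v)\in N_B$ by \eqref{eq:flow}. Conversely, $\alpha_B(\zeta^{v,j})=\partial_ja_B-(\partial_jb_B)a_B$ lies in $\spn\{a_B(v)\}$, and \eqref{eq:aff} preserves this property. Thus $N_B=\spn\{a_B(v)\}$, and $M_B\xi_B(w)=\beta_B(\xi)M_Bw_B$.

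On $\Omega$ use as coordinates the component of $w$ in $N$, the unit vectors in (a), and $z(w)$. Every field leaves the unit vectors unchanged. Its $z$-component is $\partial_jc(v)$ for a generator and zero for a bracket, so the $z$-components fill $\spn\{c(v)\}$. Brackets supply all of $N$. The values of the fields at $w$ are therefore exactly the tangent space to the level set of (a) and (b). In these coordinates that level set is an affine space, so it is connected.

\smallskip
\emph{Step 3: projective blocks.} In a block of dimension three all periods obey the same equation \eqref{eq:flow}. It has period one in $w$ and is a Riccati equation in $\tan\pi w$, whose flow is fractional linear. So the block is projective.

A nonzero combination of $1$, $\cos2\pi w$ and $\sin2\pi w$ has at most two zeros modulo one. On $\Omega$ the values of the fields on the block thus span a space of dimension $\min\{|B|,3\}$. Fixing (d) defines an open convex cell, which is the level set if $|B|\le3$.

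If $|B|>3$, fix three periods. The cross-ratios that they form with each remaining period define a submersion and determine the other cross-ratios. Take two points with the same values of (d) and (e). Their three chosen coordinates have the same cyclic order modulo one. So an orientation-preserving fractional linear map, lifted to $\R$, carries one triple to the other. It carries the remaining coordinates too, since (d) and (e) determine them. These lifts form a connected group that preserves (d) and (e). The level set is therefore connected. It has dimension three, so the fields span its tangent space.

\smallskip
\emph{Step 4: ordinal and cyclic blocks.} Group the periods with $\dim\g_t=\infty$ by conjugacy. Use conjugacies as changes of coordinate, so that all periods of a block have the same fields. By \eqref{eq:flow} they share one function $F_B$.

The conjugacies from a period to itself form a group. By the uniqueness in Lemma \ref{le:tie} only the identity has a fixed point, so all are increasing. The images of $0$ are zeros of any field of $\g_t$ that vanishes at $0$. Some such field is not identically zero, so these images have no accumulation point.

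If the group is trivial, call the block ordinal. Otherwise let $\kappa$ be the element with the smallest positive $\kappa(0)$. Multiplying any element by a power of $\kappa$ brings its value at $0$ into $[0,\kappa(0))$, so $\kappa$ generates the group. Choose finitely many fields with no common zero on $[0,\kappa(0)]$. The square root of their sum of squares is an analytic, nowhere vanishing, $\kappa$-invariant field. Straightening it and rescaling gives a coordinate on $\R$ in which $\kappa(w)=w+1$. Use it in all periods of the block, and call the block cyclic. Its fields have period one, so $F_B(v,w+1)=F_B(v,w)+1$.

In both cases the level sets of (c) or (d) are open and convex. Moreover, by Lemma \ref{le:tie}, if $t$ is in such a block and $w\in\Omega$, then $e_{t,w_t}$ is not proportional to $e_{s,w_s}$ for any $s\ne t$.

\smallskip
\emph{Step 5: no relations across these parts.} Let $w\in\Omega$. The annihilator of $\g(w)$ is the space of linear relations among the $e_{t,w_t}$, and it is spanned by relations of minimal support. By Step 4 and Lemma \ref{le:circuit}, none of these involves an infinite-dimensional period. So $\g(w)$ contains the coordinate directions of all such periods.

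For a projective block let $\mathfrak{k}_B$ be its kernel from Step 1. Let $\mathfrak{k}_0$ be the kernel of restriction to the periods of Step 2, so that $\g/\mathfrak{k}_0$ is solvable. Fix a projective block $B$. No other of these kernels is contained in $\mathfrak{k}_B$. Each therefore maps onto the simple algebra $\g/\mathfrak{k}_B$. So does their intersection, because it contains their iterated bracket and a simple algebra equals its own bracket. Any field on $B$ can thus be realized with zero components in all other finite-dimensional periods.

It follows that $\g(w)$ is the product of the tangent spaces found in Steps 2, 3 and 4. Lemma \ref{le:inv}, applied on each of the countably many open sets where (c) and (d) are constant, gives (i).

For (ii), suppose no block is active, $M_0=0$, and every ordinal, cyclic and projective block is a single period. Then $D$ is constant, $\Omega=\R^T$, and $\g(w)=\R^T$ everywhere. In any other case $D$ is not almost everywhere constant, so the rank condition fails by Lemma \ref{le:inv}. \qed

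\medskip
\noindent\textbf{Proof of Theorem \ref{th:two}}. Let $\mathcal{S}_m\subseteq\mathcal{X}^m$ be the set on which the rank condition fails in the $m$-period model. It is the projection of a relatively closed subset of $\mathcal{X}^m\times\R^m$, so it is a Borel set. The set $\mathcal{S}_1$ is empty. If a nontrivial difference exists, $\mathcal{S}_T$ has positive measure by Lemma \ref{le:inv}.

Let $m\ge2$ be the smallest integer for which $\mathcal{S}_m$ has positive measure. By Fubini's theorem there are $x_1,\dots,x_{m-1}$ and a set $\mathcal{X}_0$ of positive measure with the following property. For each $x_m\in\mathcal{X}_0$ the rank condition fails at $(x_1,\dots,x_m)$ but holds for every proper subset of these periods. So $D$ in Theorem \ref{th:class} is not constant, and no difference can be formed from fewer than $m$ periods. There are three cases.

First, an ordinal, cyclic or projective block may contain two periods. Then $m=2$, and (II) holds at $x_2$ with $F=\bar f(x_1,\cdot,\cdot)$, $h=h_1^{-1}\circ h_2$ and $k=k_1^{-1}\circ k_2$.

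Second, a location-scale block may be active. Then $\sum_tr_ta_t(v)=0$ for all $v$, for some $r\ne0$ supported on the block, and the sign of $\sum_tr_t\tilde Y_t$ is a difference. So the block is $[m]$ and every $r_t$ is nonzero. Hence $a_m\in\spn\{a_1,\dots,a_{m-1}\}$, and $b_B$ is the scale function $b$ of period one.

Third, if neither of these occurs, there is such a relation among additive periods. The same conclusion follows with $b=0$.

Which case occurs is decided by $\dim\g_1$, so it does not depend on $x_m$. In the last two cases the coordinates of periods $t<m$ are determined by $\g_t$ up to affine changes. Such changes leave $b$ unaltered and move $a_t$ only within $\spn\{a_t,1,e^b\}$. So, as $x_m$ varies over $\mathcal{X}_0$, $a_m$ stays in one finite-dimensional space of functions of $v$. Letting $A$ list a basis of that space gives (I).

For the converse under (I), choose $r\ne0$ supported on the given periods with $\sum_tr_tq(x_t)=0$, and take the sign of $\sum_tr_th(Y_t,x_t)$. Under (II) take the sign of $h(Y_t,x_t)-h(Y_s,x_s)$. \qed

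\subsection{Identified Sets}

Under $\Pi$ let $V'$ be a conditionally independent copy of $V$ given $(X,U)$. Let $Y_\theta=f(X,V,U;\theta)$ and $Y_\theta'=f(X,V',U;\theta)$. For bounded measurable $\phi$ define
\[
\mathcal{E}_{x,\theta}(\phi)\equiv\tfrac12E\bigl[\,|\phi(Y_\theta,X)-\phi(Y'_\theta,X)|\;\big|\;X=x\bigr].
\]
When $x$ is fixed it is omitted from $\phi$. The letter $K$ denotes constants that do not depend on $x$, $\theta$ or $\phi$ and may change between occurrences.

\begin{lemma}\label{le:hb}
Let $Q$ be a finite signed measure with $|\int\phi\,d(Q-P_\theta)|\le E[\mathcal{E}_{X,\theta}(\phi)]$ for all bounded measurable $\phi$. Then $Q\in\mathcal{P}(\theta)$.
\end{lemma}

\noindent\textbf{Proof}. For bounded $\psi$ the triangle inequality gives $E[\mathcal{E}_{X,\theta}(\phi)]\le E|\phi(Y_\theta,X)-\psi(U,X)|$. So
\[
\phi(Y_\theta,X)-\psi(U,X)\ \mapsto\ \int\phi\,d(Q-P_\theta)
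\]
is a well defined linear functional of norm at most one on a subspace of $L^1(\Pi)$. By the Hahn--Banach theorem it is represented by a function $a(X,V,U)$ with $|a|\le1$. Setting $\phi=0$ shows that the nonnegative measure $(1+a)\Pi$ has the same $(X,U)$-marginal as $\Pi$. Setting $\psi=0$ shows that it generates $Q$ at $\theta$. \qed

\medskip
The following consequence of the inverse function theorem and a change of variables is used twice. Let $\Psi(\mathbf{v},p)\in\R^k$ and its $\mathbf{v}$-derivative be continuous in $(\mathbf{v},p)$, and let that derivative be onto at $(\mathbf{v}^0,p^0)$. Then there are a compact neighborhood $W$ of $\mathbf{v}^0$ and a neighborhood $O$ of $\Psi(\mathbf{v}^0,p^0)$ such that, for all $p$ near $p^0$ and all measurable $\chi\ge0$,
\begin{equation}\label{eq:sub}
\int_O\chi(y)\,dy\le K\int_W\chi(\Psi(\mathbf{v},p))\,d\mathbf{v}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{th:bounded}}.

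\emph{Step 1: any two outcomes are joined by a submersion.} Fix $x$ and $\theta=\theta_0$. The maps
\[
\Psi(\mathbf{v},\cdot)=f_{v_m}\circ f_{v_m'}^{-1}\circ\dots\circ f_{v_1}\circ f_{v_1'}^{-1},\qquad\mathbf{v}=(v_1,v_1',\dots,v_m,v_m'),\quad m\ge1,
\]
form a group $\Gamma$. Let $\mathcal{H}(y)$ be the span of the values at $y$ of the push-forwards $\gamma_*\zeta^{v,j}$, $\gamma\in\Gamma$. Let $\gamma_\tau=f_{v(\tau)}\circ f_v^{-1}$, where $v(\tau)$ adds $\tau$ to the $j$th coordinate of $v$. Its velocity at $\tau=0$ is $\zeta^{v,j}$.

If a smooth field $\eta$ takes values in $\mathcal{H}$, so does $\gamma_{\tau*}\eta$. Differentiating in $\tau$ shows that $[\zeta^{v,j},\eta]$ does too. Hence $\mathcal{H}(y)\supseteq\g(y)=\R^T$.

Given $y$, choose $T$ fields $\gamma_*\zeta^{v,j}$ that are independent at $y$. Compose the corresponding maps $\gamma\circ\gamma_\tau\circ\gamma^{-1}$, each with its own $\tau$. The result is a family in $\Gamma$ that is the identity at zero and has an invertible parameter derivative at $y$. So orbits are open, and as $\R^T$ is connected there is only one. Composing with an element that carries $y$ to a given $y'$ yields $\mathbf{v}^0$ with $\Psi(\mathbf{v}^0,y)=y'$ and with $\mathbf{v}$-derivative onto.

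\smallskip
\emph{Step 2: an inequality on balls.} Apply \eqref{eq:sub} with $p=(y,x,\theta)$. For small neighborhoods $O_1$ of $y$ and $O_2$ of $y'$, and all nearby $(x,\theta)$,
\[
\int_{O_1}\int_{O_2}|\phi(y_1)-\phi(y_2)|\,dy_2\,dy_1\le K\int_W\int_{O_1}|\phi(y_1)-\phi(\Psi(\mathbf{v},y_1))|\,dy_1\,d\mathbf{v}.
\]
By telescoping, the last integrand is at most $\sum_i|\phi(f_{v_i}(u_i))-\phi(f_{v_i'}(u_i))|$. For fixed $\mathbf{v}$, each $u_i$ is a diffeomorphic image of $y_1$. It stays in a compact set and its Jacobian is bounded away from zero. Change variables to $u_i$ in the $i$th term. Since $g$ and $\lambda$ are bounded below on compact sets, the right side is at most $K\mathcal{E}_{x,\theta}(\phi)$.

Enlarge $\mathcal{K}$ to a ball and let $\mathcal{K}'$ be a strictly larger closed ball. A finite cover of $\mathcal{K}'\times\mathcal{K}'\times\mathcal{R}_X$ gives, for all $x$ and all $\theta$ near $\theta_0$,
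\begin{equation}\label{eq:poin}
\int_{\mathcal{K}'}\int_{\mathcal{K}'}|\phi(y_1)-\phi(y_2)|\,dy_2\,dy_1\le K\mathcal{E}_{x,\theta}(\phi).
\end{equation}

\emph{Step 3: construction of $Q$.} Let $r_\theta(\cdot|x)$ equal $p_{\theta_0}-p_\theta$ on $\mathcal{K}$ and zero outside $\mathcal{K}'$. On $\mathcal{K}'\setminus\mathcal{K}$ let it be the constant that makes its integral zero. By continuity, $\sup|r_\theta|\to0$ as $\theta\to\theta_0$. Subtracting from $\phi$ its average over $\mathcal{K}'$ and using \eqref{eq:poin},
\[
\Bigl|\int\phi\,r_\theta\,dy\Bigr|\le K\sup|r_\theta|\;\mathcal{E}_{x,\theta}(\phi).
\]
For $\theta$ near $\theta_0$, Lemma \ref{le:hb} therefore applies to the measure $Q$ with conditional density $p_\theta+r_\theta$. This density equals $p_{\theta_0}$ on $\mathcal{K}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:reg}}. (i) Necessity of \eqref{eq:diff} is immediate. For sufficiency fix $x$ and write $\mathcal{L}=\mathcal{L}(x,\theta)$, $M=M(x,\theta)$, $\mu_v=\mu(x,v;\theta)$ and $\Delta_v=\mu(x,v;\theta_0)-\mu_v$. Take $\theta$ close enough to $\theta_0$ that $\|\Delta_v\|\le1$.

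The left side of \eqref{eq:diff} is the independent sum $M\Delta_V+MU$. So \eqref{eq:diff} forces the characteristic function of $M\Delta_V$ to equal one near zero. Hence $\Delta_V\in\mathcal{L}$ almost surely.

Let $\Lambda$ be the Lipschitz constant of $\log g$. In this proof $K$ does not depend on $g$. Write $\|\chi\|_g=\int|\chi|g$ and $\phi_v=\phi(\cdot+\mu_v)$. Then
\[
\mathcal{E}\equiv\mathcal{E}_{x,\theta}(\phi)=\tfrac12\iint\|\phi_v-\phi_{v'}\|_g\,\lambda(v|x)\lambda(v'|x)\,dv\,dv'.
\]
Averaging over a fixed closed ball in $\mathcal{R}_V$ shows that it contains a point $\bar v$ for which $\chi\equiv\phi_{\bar v}$ satisfies
\begin{equation}\label{eq:center}
\int\|\phi_v-\chi\|_g\,\lambda(v|x)\,dv\le K\mathcal{E}.
\end{equation}

The next step bounds the variation of $\chi$ along $\mathcal{L}$. Let $k=\dim\mathcal{L}$. If $k=0$ then $\Delta_V=0$ and there is nothing to bound. Otherwise put $Z(\mathbf{v})=\sum_{i=1}^k(\mu_{v_i}-\mu_{v_i'})\in\mathcal{L}$. The partial derivatives of $\mu_v$ span $\mathcal{L}$. So $Z$ is a submersion into $\mathcal{L}$ at some point with all $v_i=v_i'$, where $Z=0$. The constant dimension condition gives $\mathcal{L}$ an orthonormal basis that is locally continuous in $(x,\theta)$, so \eqref{eq:sub} applies.

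For $\mathbf{v}$ in a compact set, $\chi(\cdot+Z)-\chi$ is a sum of translates of the functions $\phi_{v_i}-\phi_{v_i'}$ by bounded vectors. Translation by $z$ multiplies $\|\cdot\|_g$ by at most $e^{\Lambda\|z\|}$. Using \eqref{eq:sub} and a finite cover of $\mathcal{R}_X$, there is thus $\epsilon>0$, not depending on $x$, $\theta$ or $g$, with
\begin{equation}\label{eq:osc}
\int_{z\in\mathcal{L},\,\|z\|\le\epsilon}\|\chi(\cdot+z)-\chi\|_g\,dz\le Ke^{K\Lambda}\mathcal{E}.
\end{equation}

Let $\omega$ be a fixed smooth radial probability density on $\mathcal{L}$ supported in that ball. Let $\bar\chi(u)=\int_{\mathcal{L}}\chi(u+z)\omega(z)dz$. For $\Delta\in\mathcal{L}$ its directional derivative is
\[
\partial_\Delta\bar\chi(u)=-\int_{\mathcal{L}}\{\chi(u+z)-\chi(u)\}\,\partial_\Delta\omega(z)\,dz .
\]
So \eqref{eq:osc} gives $\|\chi-\bar\chi\|_g\le Ke^{K\Lambda}\mathcal{E}$ and $\|\partial_\Delta\bar\chi\|_g\le Ke^{K\Lambda}\|\Delta\|\mathcal{E}$. Also $|g(u-\Delta)-g(u)|\le\Lambda e^\Lambda\|\Delta\|g(u)$ when $\|\Delta\|\le1$. Writing $\phi_v=(\phi_v-\bar\chi)+\bar\chi$,
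\[
\Bigl|\int\{\phi_v(u+\Delta_v)-\phi_v(u)\}g(u)\,du\Bigr|\le\Lambda e^\Lambda\|\Delta_v\|\,\|\phi_v-\bar\chi\|_g+e^\Lambda\|\partial_{\Delta_v}\bar\chi\|_g .
\]
Integrate against $\lambda(v|x)$, use \eqref{eq:center}, and integrate over $x$. The result is
\begin{equation}\label{eq:key}
\Bigl|\int\phi\,d(P_0-P_\theta)\Bigr|\le Ke^{K\Lambda}\|\theta-\theta_0\|\;E[\mathcal{E}_{X,\theta}(\phi)].
\end{equation}
By Lemma \ref{le:hb}, $P_0\in\mathcal{P}(\theta)$ once $Ke^{K\Lambda}\|\theta-\theta_0\|\le1$. Under the rank condition $M(x,\theta)=0$ for all $x$ and all $\theta$ near $\theta_0$, so \eqref{eq:diff} is vacuous.

\smallskip
(ii) For $R\ge1$ let $G_R$ have density proportional to $\exp\{-H(\|\Sigma^{-1/2}u\|)\}$, where $H(r)=r^2/2$ for $r\le R$ and $H(r)=Rr-R^2/2$ otherwise. Its log density has Lipschitz constant at most $KR$. For $r\ge R$, $H(r)\ge R^2/4+r/4$. So $G_R$ is within $Ke^{-R^2/4}$ of $G$ in total variation.

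Let $P_0^R$ be the distribution of the data at $\theta_0$ when $G_R$ replaces $G$. Suppose $\|\theta-\theta_0\|\le e^{-KR}$ with $K$ large. By \eqref{eq:key} and Lemma \ref{le:hb}, some conditional law of $V$ given $(X,U)$ generates $P_0^R$ at $\theta$ when $U$ has distribution $G_R$. Combining the same conditional law with $G$ gives $Q\in\mathcal{P}(\theta)$. Both $Q$ and $P_0$ are within $Ke^{-R^2/4}$ of $P_0^R$.

Take $R=3\sqrt{\log n}$ and $\|\theta-\theta_0\|=e^{-KR}$. Then $Q^n$ and $P_0^n$ are within $O(n^{-5/4})$ of each other. Under one of them any estimator errs by at least $\|\theta-\theta_0\|/2$ with probability at least $1/2-o(1)$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{co:ces}}. Let $\rho_t=\log(x_{t1}/x_{t2})$ and $\Upsilon(a)=\log(\gamma e^a+1-\gamma)$. Then
\[
\mu_t=\beta\{\log x_{t2}+\Upsilon(s\rho_t)/s\}+c,
\]
which is analytic in $s$ on $\R$. Let $r$ be orthogonal to $\mathcal{L}(x,\theta)$. Then $\sum_tr_t=0$, and $\sum_tr_t\Upsilon(s\rho_t)$ is linear in $s$ for $s<1$, hence for all real $s$. Differentiating twice,
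\[
\sum_tr_t\,\rho_t^2\,\Upsilon''(s\rho_t)=0 .
\]
For $\rho_t\ne0$, $e^{s|\rho_t|}\Upsilon''(s\rho_t)$ has a finite positive limit as $s\to\infty$. At generic $x$ the terms therefore decay at distinct rates, so $r_t\rho_t^2=0$ for all $t$. At most one $\rho_t$ is zero and $\sum_tr_t=0$, so $r=0$. Thus $\mathcal{L}(x,\theta)=\R^T$ for every $\theta$.

It remains to check the Lipschitz condition in Restriction NR. It follows from the bounds $|\Upsilon(s\rho)/s|\le|\rho|$ and
\[
\Bigl|\frac{\partial}{\partial\gamma}\frac{\Upsilon(s\rho)}{s}\Bigr|=\frac{|e^{s\rho}-1|}{|s|\,(\gamma e^{s\rho}+1-\gamma)}\le\frac{|\rho|}{\min\{\gamma,1-\gamma\}},
\]
which hold for all $s$. \qed

\end{document}
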